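# Almost Everywhere Versions of the Knaster–Kuratowski–Mazurkiewicz Theorem and of Minimax Inequalities

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fan's minimax inequality [7] is derived from his version [6] of the Knaster–Kuratowski–Mazurkiewicz theorem. That theorem makes three assumptions on a family of sets $F(x)$: closedness, some compactness, and the covering of the hull of each finite set $A$ by the sets $F(x)$, $x\in A$.

Bardaro and Ceppitelli [4, Theorem 1], building on work of Horvath, proved such a theorem in noncompact H-spaces and deduced minimax inequalities in Riesz spaces. Closedness was later relaxed in [22, 14], and more general hulls and compactness conditions were treated in [17, 16]. All these results require the covering for every finite set. The colorful and matroid variants [9, 15, 20] concern finitely many subsets of a polytope.

Here we allow the covering condition to fail. Given an ideal of negligible sets of indices, we assume the covering for *almost all* finite sets and look for a point belonging to *almost all* the sets. In general the failures cannot be removed by discarding a negligible set of indices.

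Theorem 1 gives such a point for compactly closed sets in an H-space, under an almost everywhere form of the compactness condition of [4]. The ideal must be $\kappa$-complete and the space must have a covering property $C_\kappa$. This includes three cases:

- the trivial ideal in any H-space, which gives back [4, Theorem 1];
- every $\sigma$-ideal, in Hausdorff spaces with no compact subset mapping onto $[0,1]^{\omega_1}$, such as Banach spaces in the weak topology;
- every ideal, in Hausdorff spaces whose compact subsets are C-spaces.

Theorem 2 shows that, for ordinary convex hulls and $\sigma$-ideals, no covering property is needed on a compact convex subset of a Hausdorff topological vector space. Neither metrizability nor local convexity is assumed.

This last result does not extend to H-spaces. By Theorem 3, the statement holds for all H-structures and all $\sigma$-ideals on the weak* dual ball of a Banach space exactly when that space contains no copy of $\ell_1(\omega_1)$.

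Corollary 1 is a KKM counterpart, with infinitely many colors, of the colorful Helly theorem [3, 13]; for Helly theorems of this kind in Banach spaces see [5]. Theorem 4 extends the minimax inequalities of [4] to our setting. Theorem 5 treats, on spaces with property $C_{\aleph_0}$, functions with values in $L^r$, where the positive cone generally has empty interior.

## 2. Almost Everywhere Knaster–Kuratowski–Mazurkiewicz Theorem

We begin with the terminology of [4]. No separation axiom is assumed unless stated.

**Definition 1.** An *H-space* is a nonempty topological space $X$ with nonempty contractible sets $\Gamma_A\subset X$, one for each nonempty finite $A\subset X$, increasing with $A$.

A set $D$ is *H-convex* if $\Gamma_A\subset D$ for all such $A\subset D$. It is *weakly H-convex* if $\Gamma_A\cap D$ is nonempty and contractible for all such $A\subset D$. A set $K$ is *H-compact* if its union with any finite set lies in a compact weakly H-convex set.

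A set is *compactly closed* (*open*) if its trace on each compact set is relatively closed (open).

Contractibility will be used only through the following result of Horvath [11].

**(H)** *Let $B$ be a nonempty finite set. Let $\Gamma'_A$, $\emptyset\ne A\subset B$, be nonempty contractible subsets of a space $D$, increasing with $A$. If closed sets $G_i\subset D$ satisfy $\Gamma'_A\subset\bigcup_{i\in A}G_i$ for all these $A$, then $\bigcap_{i\in B}G_i\neq\emptyset$.*

From now on $I$ is a set of indices and $s:I\to X$ is a map. The setting of [4] is $I=X$, $s=\mathrm{id}$. We fix an ideal $\mathcal N$ of subsets of $I$, called *negligible*, and "almost all" refers to $\mathcal N$. For an infinite cardinal $\kappa$, the ideal is *$\kappa$-complete* if it is closed under unions of fewer than $\kappa$ members. Thus all ideals are $\aleph_0$-complete, and the $\sigma$-ideals are the $\aleph_1$-complete ones.

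**Definition 2.** A family $\mathcal G$ of finite subsets of $I$ is *full* if it contains $\emptyset$, contains the subsets of its members, and
$$N(A)=\{i\in I: A\cup\{i\}\notin\mathcal G\}$$
is negligible for each $A\in\mathcal G$. A property holds for *almost all finite sets* if it holds for the nonempty members of some full family.

A multifunction $F:I\to X$ is *almost H–KKM* if
$$\Gamma_{s(A)}\subset\bigcup_{i\in A}F(i)\tag{1}$$
for almost all finite $A\subset I$. We put $F^*(y)=\{i\in I:y\notin F(i)\}$, and call $y$ an *almost common point* of $F$ if $F^*(y)$ is negligible.

*Remarks.* (1) If $\mathcal N=\{\emptyset\}$, the only full family consists of all finite sets. We recover H–KKM multifunctions and their common points.

(2) For a $\sigma$-ideal it suffices that, for each $n$, the set $\{i_1,\dots,i_n\}$ satisfy (1) for almost all $i_1$, for almost all $i_2$, ..., for almost all $i_n$.

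Indeed, call a finite sequence *regular* if this statement, for all $n\ge0$, stays true when the terms of the sequence are adjoined to the set; the empty set is deemed to satisfy (1). A regular sequence stays regular when almost any index is appended. So the sets of terms of the sequences all of whose subsequences are regular form a full family.

By Fubini's theorem, this applies to the null sets of a probability measure $\mu$ whenever (1) holds for $\mu^n$-almost all $n$-tuples, for every $n$.

(3) Call a finite subset of $\kappa\times\{-1,1\}$ *simple* if it contains no pair $(\alpha,1),(\alpha,-1)$. If the sets of cardinality less than $\kappa$ are negligible, the simple sets form a full family.

For example, take $\kappa=\omega_1$ and $X=[-1,1]^{\omega_1}$ with its convex hulls. Put $s(\alpha,\varepsilon)=\varepsilon e_\alpha$, where the $e_\alpha$ are the unit vectors, and
$$F(\alpha,\varepsilon)=\{y:y_\alpha\notin(1/2,2/3)\}.$$
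Then (1) holds for the simple sets and fails for every pair $(\alpha,\pm1)$. Hence it still fails after any negligible set is removed.

The next definition adapts property C of [1] to arbitrary infinite cardinals.

**Definition 3.** The space $X$ has *property $C_\kappa$* if the following holds. Let $M\subset X$ be compact, and let $\mathcal U_\alpha$, $\alpha<\kappa$, be finite covers of $M$ by compactly open subsets of $X$. Then there are $\alpha_1<\dots<\alpha_n$ and finite families $\mathcal V_1,\dots,\mathcal V_n$ of compactly open sets, together covering $M$, such that the members of each $\mathcal V_j$ are pairwise disjoint and each of them lies in a member of $\mathcal U_{\alpha_j}$.

Recall that a space is a *C-space* if, for every sequence of open covers, there are disjoint open families, the $n$th refining the $n$th cover, whose union is a cover. Finite-dimensional compact Hausdorff spaces and countable-dimensional metrizable spaces are C-spaces [1].

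We also need Shapirovskii's theorem ([18]; see [12, 3.18]). If $\kappa$ is uncountable and a compact Hausdorff space has no continuous map onto $[0,1]^\kappa$, then each nonempty closed subspace $Y$ has a point $y$ of $\pi$-character less than $\kappa$. This means that there is a family of fewer than $\kappa$ nonempty open subsets of $Y$ such that every neighborhood of $y$ in $Y$ contains one of them. Part (iii) below is a variant of the related description of maps onto cubes by dyadic systems.

**Lemma 1.** *The space $X$ has property $C_\kappa$ in each of the following cases:*

(i) *$\kappa>\max(\aleph_0,2^{|X|})$;*

(ii) *$\kappa=\aleph_0$, $X$ is Hausdorff, and its compact subsets are C-spaces;*

(iii) *$\kappa$ is regular and uncountable, $X$ is Hausdorff, and no compact subset of $X$ maps continuously onto $[0,1]^\kappa$.*

*Proof.* Let $M$ and $\mathcal U_\alpha$ be as in Definition 3.

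(i) Some cover $\{U_1,\dots,U_n\}$ occurs for infinitely many $\alpha$. Take $\mathcal V_j=\{U_j\}$.

(ii) Apply property C to the traces of the covers on $M$, pass to a finite subcover, and shrink it to a cover by compact sets. Finitely many disjoint compact sets have disjoint open neighborhoods in $X$. Intersect these neighborhoods with the corresponding members of the $\mathcal U_\alpha$.

(iii) Call a relatively open set $G\subset M$ *removable* if, for every compact $Q\subset G$ and every $S\subset\kappa$ with $|S|<\kappa$, one can cover $Q$ by choosing one member from each of finitely many $\mathcal U_\alpha$, $\alpha\notin S$. It suffices to prove that $M$ is removable.

The union $G$ of all removable sets is removable. Indeed, a compact subset of $G$ is a finite union of compact subsets of removable sets, and these can be covered in turn with fresh indices.

Suppose that $Y=M\setminus G$ is nonempty. Take $y\in Y$ as in Shapirovskii's theorem, and choose $U_\alpha\in\mathcal U_\alpha$ containing $y$. Since $\kappa$ is regular, a single nonempty open subset $W$ of $Y$ lies in $U_\alpha$ for $\kappa$ many $\alpha$.

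The set $G\cup W$ is open in $M$. Given a compact $Q\subset G\cup W$ and $|S|<\kappa$, choose $\alpha\notin S$ with $W\subset U_\alpha$. The compact set $Q\setminus U_\alpha\subset G$ can be covered with indices outside $S\cup\{\alpha\}$. So $G\cup W$ is removable, contrary to the definition of $G$. ∎

Case (iii) with $\kappa=\aleph_1$ includes the Hausdorff spaces whose compact subsets have countable tightness, because closed continuous surjections preserve countable tightness and $[0,1]^{\omega_1}$ does not have it. In particular it includes metrizable spaces and subsets of Banach spaces in the weak topology.

**Lemma 2.** *Let $\mathcal N$ be $\kappa$-complete, let $\mathcal G$ be full, and let $F:I\to X$ have compactly closed values. Let $M\subset X$ be compact, $Z\subset I$ finite, and $J\subset I$ such that $F^*(y)\cap J\notin\mathcal N$ for all $y\in M$. Then there are finite sets $B_\alpha\subset J$, $\alpha<\kappa$, such that:*

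(i) *for each $\alpha$, the sets $X\setminus F(i)$, $i\in B_\alpha$, cover $M$;*

(ii) *$A\cup\{i_1,\dots,i_n\}\in\mathcal G$ whenever $A\in\mathcal G$, $A\subset Z$, $\alpha_1<\dots<\alpha_n$ and $i_j\in B_{\alpha_j}$.*

*Proof.* Suppose that $B_\beta$ is defined for $\beta<\alpha$, and put $Z_\alpha=Z\cup\bigcup_{\beta<\alpha}B_\beta$. This set has fewer than $\kappa$ finite subsets, so
$$N_\alpha=\bigcup\{N(A):A\in\mathcal G,\ A\subset Z_\alpha\}$$
is negligible. Each $y\in M$ therefore lies outside $F(i)$ for some $i\in J\setminus N_\alpha$. Compactness gives a finite $B_\alpha\subset J\setminus N_\alpha$ satisfying (i).

Assertion (ii) follows by induction on $n$, since $A\cup\{i_1,\dots,i_{n-1}\}\subset Z_{\alpha_n}$ and $i_n\notin N_{\alpha_n}$. ∎

For $D\subset X$ we write
$$S(D)=\{y\in D:F^*(y)\cap s^{-1}(D)\in\mathcal N\}.$$

We come to the main result. Its use of successive layers of disjoint sets follows a method familiar from selection theory on C-spaces [24].

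**Theorem 1.** *Let $(X,\{\Gamma_A\})$ be an H-space with property $C_\kappa$, let $\mathcal N$ be $\kappa$-complete, and let $F:I\to X$ be an almost H–KKM multifunction such that:*

(a) *each $F(i)$ is compactly closed;*

(b) *there are a compact set $L\subset X$ and a family $\mathcal D$ of nonempty compact weakly H-convex sets such that every finite subset of $X$ lies in a member of $\mathcal D$, and $S(D)\subset L$ for all $D\in\mathcal D$.*

*Then $F$ has an almost common point in $L$.*

*Proof.* Fix a full family $\mathcal G$ on which (1) holds.

Let $M,J,Z$ be as in Lemma 2. We claim that there are a finite set $B\subset J$ and compactly open sets $V_i\subset X\setminus F(i)$, $i\in B$, which cover $M$ and satisfy
$$A\cup\{i\in B:y\in V_i\}\in\mathcal G\qquad(y\in X,\ A\in\mathcal G,\ A\subset Z).\tag{2}$$

To see this, apply property $C_\kappa$ to the covers given by Lemma 2. Label each member of $\mathcal V_j$ by an index $i\in B_{\alpha_j}$ for which it misses $F(i)$. Let $B$ be the set of labels and $V_i$ the union of the members labelled $i$. A point lies in at most one member of each $\mathcal V_j$, so (2) follows from Lemma 2(ii).

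Suppose now that $L$ contains no almost common point. The claim with $M=L$, $J=I$, $Z=\emptyset$ gives a cover $(V_i)_{i\in B}$ of $L$. Choose $D\in\mathcal D$ containing $s(B)$.

The set $M'=D\setminus\bigcup_{i\in B}V_i$ is compact and misses $L$, hence it misses $S(D)$. So the claim applies to $M'$ with $J=s^{-1}(D)$ and $Z=B$, and gives a cover $(V'_i)_{i\in B'}$ of $M'$.

For $i\in B\cup B'$ put $U_i=V_i\cup V'_i$, an undefined set being read as empty. These sets cover $D$, and $U_i\cap F(i)=\emptyset$. Using (2) twice we get
$$\{i\in B\cup B':y\in U_i\}\in\mathcal G\qquad(y\in X).\tag{3}$$

Let $\emptyset\neq A\subset B\cup B'$. Since $s(A)\subset D$, the set $\Gamma'_A=\Gamma_{s(A)}\cap D$ is nonempty and contractible. If some $y\in\Gamma'_A$ belonged to all $U_i$, $i\in A$, then (3) would give $A\in\mathcal G$, and $y$ would violate (1). Therefore
$$\Gamma'_A\subset\bigcup_{i\in A}(D\setminus U_i).$$
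By (H), the closed subsets $D\setminus U_i$ of $D$ have a common point. This is impossible, since the $U_i$ cover $D$. ∎

*Remarks.* (1) Take $I=X$, $s=\mathrm{id}$ and $\mathcal N=\{\emptyset\}$. This ideal is $\kappa$-complete for every $\kappa$, so Lemma 1(i) removes the assumption on $X$. Moreover $S(D)=\bigcap_{x\in D}(F(x)\cap D)$, and (b) is a compactness condition of the type used in [17]. Letting $\mathcal D$ consist of the nonempty compact weakly H-convex sets containing a given H-compact set, we obtain [4, Theorem 1].

(2) If every nonempty $F^*(y)$ is nonnegligible, the conclusion is $\bigcap_{i\in I}F(i)\ne\emptyset$.

For convex hulls, property $C_{\aleph_1}$ can be replaced by the next lemma. Finding a fixed point and then rounding it is the scheme of purification in large games (see [2]). The rounding needed here is a form of the chairman assignment problem [23], which we treat by the matching argument of [19]. Ramsey's theorem allows us to use it without local convexity.

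**Lemma 3.** *Let $D$ be a nonempty compact convex subset of a Hausdorff topological vector space. For each $\alpha<\omega_1$ let $U_{\alpha,1},\dots,U_{\alpha,m_\alpha}$ be an open cover of $D$, and let $x_{\alpha,1},\dots,x_{\alpha,m_\alpha}\in D$. Then there are $n\ge1$, $\alpha_1<\dots<\alpha_n$ and $k_1,\dots,k_n$ such that*
$$\frac1n\sum_{j=1}^n x_{\alpha_j,k_j}\in\bigcap_{j=1}^nU_{\alpha_j,k_j}.$$

*Proof.* For each $\alpha$ choose a continuous partition of unity $(p_{\alpha,k})_k$ on $D$ with $\operatorname{supp}p_{\alpha,k}\subset U_{\alpha,k}$.

Every neighborhood of $0$ contains a set $\{q<1\}$, where $q$ is a continuous F-seminorm. Thus $q\ge0$ is subadditive, $q(0)=0$, and $q(tu)\le q(u)$ for $|t|\le1$. Since the supports are compact, there is such a $q_\alpha$ for which
$$y,z\in D,\quad p_{\alpha,k}(z)>0,\quad q_\alpha(y-z)<1\quad\Longrightarrow\quad y\in U_{\alpha,k}.\tag{4}$$
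Since $D$ is bounded, there is a positive integer $n_\alpha$ with
$$q_\alpha(tx)<\frac1{6m_\alpha}\qquad(x\in D,\ |t|\le 2m_\alpha/n_\alpha).\tag{5}$$
By compactness there are an integer $r_\alpha$ and a function $c_\alpha:D\to\{1,\dots,r_\alpha\}$ such that
$$c_\alpha(x)=c_\alpha(x')\quad\Longrightarrow\quad q_\alpha(x-x')<\frac1{2n_\alpha m_\alpha}.\tag{6}$$

*Choice of the covers.* There is an infinite increasing sequence of indices with the same triple $(m_\alpha,n_\alpha,r_\alpha)=(m,n,r)$. Color each pair $\alpha<\beta$ from this sequence by
$$\big(c_\beta(x_{\alpha,k}),\,c_\alpha(x_{\beta,k})\big)_{k\le m}.$$
There are finitely many colors, so Ramsey's theorem gives $n$ indices all of whose pairs have the same color. Rename them $1,\dots,n$ in increasing order. Then, for all $l$ and $k$,
$$c_l(x_{j,k})=c_l(x_{1,k})\ \text{ if } j<l,\qquad c_l(x_{j,k})=c_l(x_{n,k})\ \text{ if } j>l.\tag{7}$$

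Brouwer's theorem, applied on the convex hull of the points $x_{j,k}$, gives $z\in D$ with
$$z=\frac1n\sum_{j=1}^n\sum_{k=1}^m p_{j,k}(z)\,x_{j,k}.$$

*Rounding.* Put $P_{l,k}=\sum_{j\le l}p_{j,k}(z)$. Take $m$ disjoint copies of $(0,\infty)$ and divide each into the *slots* $(t-1,t]$, $t=1,2,\dots$. Let $R_j$ be the union over $k$ of the intervals $(P_{j-1,k},P_{j,k}]$, the $k$th interval lying in the $k$th copy.

The sets $R_j$ are disjoint and have length $1$, so any $h$ of them together meet at least $h$ slots. By Hall's theorem we can assign distinct slots to $j=1,\dots,n$ so that the slot of $j$ meets $R_j$. Let $k_j$ be the number of the copy containing that slot. Then $p_{j,k_j}(z)>0$.

Put $d_{j,k}=\delta_{k,k_j}-p_{j,k}(z)$, with the Kronecker symbol $\delta$. At most $\lceil P_{l,k}\rceil$ indices $j\le l$ have $k_j=k$, so $\sum_{j\le l}d_{j,k}<1$. For fixed $l$ these $m$ sums add up to $0$. Hence
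$$\Big|\sum_{j\le l}d_{j,k}\Big|\le m\qquad\text{for all } l,k.\tag{8}$$

*The estimate.* Let $y=\frac1n\sum_jx_{j,k_j}\in D$, and fix $l$. Let $w_{j,k}$ be $x_{1,k}$, $x_{l,k}$ or $x_{n,k}$ according as $j<l$, $j=l$ or $j>l$. With $a_k=\sum_{j<l}d_{j,k}$ and $b_k=\sum_{j>l}d_{j,k}$ we have
$$y-z=\sum_{j,k}\frac{d_{j,k}}n(x_{j,k}-w_{j,k})+\sum_k\Big(\frac{a_k}nx_{1,k}+\frac{d_{l,k}}nx_{l,k}+\frac{b_k}nx_{n,k}\Big).$$

By (6) and (7), $q_l$ is less than $1/(2nm)$ on each of the $nm$ terms of the first sum. By (8), the numbers $|a_k|$, $|d_{l,k}|$, $|b_k|$ are at most $2m$. So by (5), $q_l$ is less than $1/(6m)$ on each of the $3m$ terms of the second sum.

Thus $q_l(y-z)<1$, and (4) gives $y\in U_{l,k_l}$. This holds for every $l$. ∎

**Theorem 2.** *Let $X$ be a nonempty convex subset of a Hausdorff topological vector space, with $\Gamma_A=\operatorname{conv}A$. Let $\mathcal N$ be a $\sigma$-ideal and $F:I\to X$ an almost H–KKM multifunction with compactly closed values. Suppose that condition* (b) *of Theorem 1 holds for a family $\mathcal D$ of compact convex sets, and that every union of $|\mathcal D|$ negligible sets is negligible. Then $F$ has an almost common point in $L$.*

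*If $X$ is compact, the assumptions on $\mathcal D$ hold automatically, with $\mathcal D=\{X\}$ and $L=X$.*

*Proof.* Fix a full family $\mathcal G$ on which (1) holds. Suppose that $S(D)=\emptyset$ for some $D\in\mathcal D$. Apply Lemma 2 with $\kappa=\aleph_1$, $M=D$, $J=s^{-1}(D)$ and $Z=\emptyset$. Then apply Lemma 3 to the covers $(D\setminus F(i))_{i\in B_\alpha}$ and the points $s(i)$.

We obtain a set $A=\{i_1,\dots,i_n\}\in\mathcal G$ and a point of $\operatorname{conv}s(A)$ lying in no $F(i)$, $i\in A$. This contradicts (1).

We may therefore choose $y_D\in S(D)\subset L$ for each $D\in\mathcal D$. The set
$$N=\bigcup_{D\in\mathcal D}\big(F^*(y_D)\cap s^{-1}(D)\big)$$
is negligible. If $A\subset I\setminus N$ is finite and $s(A)\subset D\in\mathcal D$, then $y_D\in L\cap\bigcap_{i\in A}F(i)$. By compactness, some point of $L$ belongs to $F(i)$ for all $i\notin N$. ∎

For the trivial ideal, Theorem 2 contains [8, Theorem 4]. The next result shows that its convex hulls cannot be replaced by arbitrary contractible ones. We use Talagrand's theorem [21]: if $\kappa$ has uncountable cofinality, a Banach space contains an isomorphic copy of $\ell_1(\kappa)$ if and only if its weak* dual ball maps continuously onto $[0,1]^\kappa$.

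**Theorem 3.** *Let $\kappa$ be regular and uncountable, and let $X$ be the dual unit ball of a real Banach space $Y$, in the weak\* topology. The following are equivalent:*

(i) *$Y$ contains no isomorphic copy of $\ell_1(\kappa)$;*

(ii) *for every H-structure on $X$, every $s:I\to X$ and every $\kappa$-complete ideal on $I$, each almost H–KKM multifunction $F:I\to X$ with closed values has an almost common point.*

*Proof.* Assume (i). A map of a compact subset of $X$ onto $[0,1]^\kappa$ would extend to $X$ by Tietze's theorem, contrary to Talagrand's theorem. So Lemma 1(iii) and Theorem 1, with $\mathcal D=\{X\}$ and $L=X$, give (ii).

If (i) fails, there are $a_\alpha\in Y$, $\alpha<\kappa$, with $\|\sum t_\alpha a_\alpha\|\ge\sum|t_\alpha|$ for all finite sums. By the Hahn–Banach theorem, every choice of signs $(\varepsilon_\alpha)$ has the form $(y(a_\alpha))$ for some $y\in X$. In particular there is an injection $s$ of $I=\kappa\times\{-1,1\}$ into $X$.

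Let the sets of cardinality less than $\kappa$ be negligible, and put
$$F(\alpha,\varepsilon)=\{y\in X:\varepsilon\,y(a_\alpha)\ge1\}.$$
For nonempty simple $A\subset I$ put $\Gamma_{s(A)}=\bigcup_{i\in A}F(i)$. This is a union of convex sets with a common point, so it is contractible. Give all other finite subsets of $X$ the hull $X$.

These hulls are increasing, and $F$ is almost H–KKM. But $F(\alpha,1)\cap F(\alpha,-1)=\emptyset$ for every $\alpha$, so no $F^*(y)$ is negligible. ∎

*Remarks.* (1) Theorem 2 fails for general ideals, even on compact metrizable convex sets. Let $X=\{y\in[0,1]^{\mathbb N}:\sum y_i\le1\}$, $I=\mathbb N$, $s(i)=e_i$, and let the finite sets be negligible. Split $\mathbb N$ into blocks of sizes $2^n+1$, $n\ge1$, and put $F(i)=\{y:y_i\ge2^{-n}\}$ for $i$ in the $n$th block.

The finite sets meeting each block at most once form a full family satisfying (1). However, each $F^*(y)$ meets every block.

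(2) The restriction on $|\mathcal D|$ in Theorem 2 cannot be omitted. Let $Q=[-1,1]^{\omega_1}$ and $\Lambda=\omega_1\times\{-1,1\}$. In $\mathbb R^{\omega_1}\times\ell_1(\Lambda)$ consider
$$X=\{(u,z): z\ge0 \text{ is finitely supported},\ |u_\alpha|+\|z\|\le1\text{ for all }\alpha\}.$$
Let $I$ be the disjoint union of $Q$ and $\Lambda$, with $s(v)=(v,0)$ and $s(\alpha,\varepsilon)=(0,e_{\alpha,\varepsilon})$. The negligible sets are the countable subsets of $\Lambda$.

Put $F(\alpha,\varepsilon)=\{(u,z)\in X:\varepsilon u_\alpha+\|z\|=1\}$. For $v\in Q$, let $X\setminus F(v)$ be the open set of points with $z\ne0$ for which either $\operatorname{supp}z$ is not simple, or $v_\alpha=\varepsilon$ at every maximum point $(\alpha,\varepsilon)$ of $z$.

Suppose that $A\cap\Lambda$ is simple and $y=(u,z)\in\operatorname{conv}s(A)$ lies in no $F(v)$, $v\in A\cap Q$. Then $z\neq0$. A maximum point $(\alpha,\varepsilon)$ of $z$ belongs to $A$ and satisfies $\varepsilon u_\alpha=1-\|z\|$. So $F$ is almost H–KKM.

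Every point with $z\ne0$ lies outside some $F(v)$, $v\in Q$. Hence (b) holds with $L=Q\times\{0\}$ and the compact convex sets $\{(u,z)\in X:\operatorname{supp}z\subset B\}$, $B\subset\Lambda$ finite. Each point of $L$ misses one of $F(\alpha,\pm1)$ for every $\alpha$. Thus there is no almost common point.

We close the section with two consequences in which no ideal appears.

**Corollary 1.** *Let $X$ be a compact H-space, and let $F_\omega:X\to X$, $\omega\in\Omega$, be multifunctions with closed values such that*
$$\Gamma_{\{x_1,\dots,x_n\}}\subset F_{\omega_1}(x_1)\cup\dots\cup F_{\omega_n}(x_n)$$
*for all $x_1,\dots,x_n\in X$ and all distinct $\omega_1,\dots,\omega_n$.*

(i) *If $X$ has property $C_\kappa$ with $\kappa$ regular, some point belongs to $\bigcap_{x\in X}F_\omega(x)$ for all but fewer than $\kappa$ colors $\omega$.*

(ii) *If $X$ is convex in a Hausdorff topological vector space and $\Gamma_A=\operatorname{conv}A$, the same holds with at most countably many exceptions.*

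*Proof.* Take $I=\Omega\times X$ and $s(\omega,x)=x$. Call a set negligible if it involves fewer than $\kappa$ colors, with $\kappa=\aleph_1$ in case (ii). The finite sets in which no color is repeated form a full family. Apply Theorem 1 or Theorem 2. ∎

**Corollary 2.** *Let $X$ be an H-space with property $C_{\aleph_0}$, and let $h:X\times X\to[0,\infty)$ satisfy:*

(a) *each $h(x,\cdot)$ is upper semicontinuous on compact sets;*

(b) *$\sum_{x\in A}h(x,y)\ge1$ whenever $y\in\Gamma_A$;*

(c) *there are a compact $L$ and an H-compact $K$ with $\inf_{x\in K}h(x,y)=0$ for all $y\notin L$.*

*Then $\inf_{x\in X}h(x,y_0)>0$ for some $y_0\in L$.*

*Proof.* Take $I=\{1,2,\dots\}\times X$, $s(n,x)=x$ and $F(n,x)=\{y:h(x,y)\ge2^{-n}\}$. Call a set negligible if it involves finitely many $n$.

By (b), condition (1) holds for the finite sets in which no $n$ is repeated. By (c), $S(D)\subset L$ whenever $K\subset D$. Theorem 1 gives $y_0\in L$ and an $n$ such that $y_0\in F(n,x)$ for all $x$. ∎

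## 3. Some Consequences for Fan's Minimax Inequality

Let $(E,C)$ be a topological Riesz space with closed positive cone $C$, and fix $\lambda\in E$. Let $P$ be either of the sets
$$\lambda+\mathring C,\qquad\{v\in E:v\nleqslant\lambda\}.$$
In both cases $P+C\subset P$.

We take $I=X$ and $s=\mathrm{id}$. For $\mathcal N=\{\emptyset\}$, the two choices of $P$ in the next theorem give Theorems 3 and 4 of [4]. Indeed, condition (b) below holds for every $A$ when the sets $\{x:f(x,y)\in P\}$ are H-convex.

**Theorem 4.** *Let $X$ be an H-space with property $C_\kappa$ and $\mathcal N$ a $\kappa$-complete ideal. Alternatively, let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space, with its convex hulls, and $\mathcal N$ a $\sigma$-ideal. Let $f,g:X\times X\to E$ satisfy:*

(a) *$g\leqslant f$;*

(b) *for almost all finite $A\subset X$: if $y\in\Gamma_A$ and $f(x,y)\in P$ for all $x\in A$, then $f(y,y)\in P$;*

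(c) *each set $\{y:g(x,y)\in P\}$ is compactly open;*

(d) *there are a compact $L$ and an H-compact $K$ such that $\{x\in K:g(x,y)\in P\}\notin\mathcal N$ for all $y\notin L$.*

*Then at least one of the following holds:*

(1) *there is $y_0\in X$ with $g(x,y_0)\notin P$ for almost all $x$;*

(2) *there is $x_0\in X$ with $f(x_0,x_0)\in P$.*

*Proof.* Suppose that the second alternative fails, and put $F(x)=\{y:g(x,y)\notin P\}$. These sets are compactly closed by (c).

Let $A$ be a nonempty member of the full family given by (b). If $y\in\Gamma_A$ lay in no $F(x)$, $x\in A$, then (a) would give $f(x,y)\in P$ for all $x\in A$, and so $f(y,y)\in P$. Hence $F$ is almost H–KKM.

By (d), $S(D)\subset L$ whenever $K\subset D$. In the first setting Theorem 1 gives an almost common point of $F$. In the second, Theorem 2 does so with $\mathcal D=\{X\}$. ∎

Theorem 3 of [4] assumes $\mathring C\ne\emptyset$, which excludes infinite-dimensional $L^r$ spaces with $r<\infty$. If $\mathring C$ is replaced there by the set of strictly positive functions, the sets $F(x)$ above need not be closed. Corollary 2 still gives a conclusion for *every* $x$. For finite-dimensional convex $X$ and a finite measure space, the result is related to Greenberg's theorem on majority rules [10].

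**Theorem 5.** *Let $X$ be an H-space with property $C_{\aleph_0}$. Let $E=L^r(\nu)$, where $\nu$ is a probability measure and $1\le r<\infty$, and let $\lambda\in E$. Let $f,g:X\times X\to E$ satisfy:*

(a) *$g\leqslant f$;*

(b) *$\{x:f(x,y)\geqslant v\}$ is H-convex for all $y\in X$ and $v\in E$;*

(c) *each $g(x,\cdot)$ is continuous on compact sets;*

(d) *there are a compact $L$ and an H-compact $K$ such that, for each $y\notin L$, some $x\in K$ has $g(x,y)>\lambda$ $\nu$-almost everywhere.*

*Then at least one of the following holds:*

(1) *there is $y_0\in X$ with $\inf_{x\in X}\nu\{g(x,y_0)\le\lambda\}>0$;*

(2) *$\inf_{x\in X}\nu\{f(x,x)\le\lambda\}=0$.*

*Proof.* Suppose that $c=\inf_x\nu\{f(x,x)\le\lambda\}>0$, and put
$$h(x,y)=c^{-1}\nu\{g(x,y)\le\lambda\}.$$
For $u,u'\in E$ and $\varepsilon>0$ we have
$$\nu\{u'\le\lambda\}\le\nu\{u\le\lambda+\varepsilon\}+\nu\{|u'-u|>\varepsilon\}.$$
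So $u\mapsto\nu\{u\le\lambda\}$ is upper semicontinuous on $E$. By (c), each $h(x,\cdot)$ is upper semicontinuous on compact sets.

Let $y\in\Gamma_A$. Condition (b) with $v=\inf_{x\in A}f(x,y)$, together with (a), gives
$$\inf_{x\in A}g(x,y)\leqslant f(y,y).$$
Hence the sets $\{g(x,y)\le\lambda\}$, $x\in A$, cover $\{f(y,y)\le\lambda\}$ up to a $\nu$-null set, and $\sum_{x\in A}h(x,y)\ge1$.

Finally, (d) gives condition (c) of Corollary 2, and that corollary yields the first alternative. ∎

From Theorem 4 we obtain the minimax inequality itself.

**Corollary 3.** *Let $E$ be order complete, and suppose that $\lambda=\sup_{x\in X}f(x,x)$ exists. Let the hypotheses of Theorem 4 hold with $P=\{v:v\nleqslant\lambda\}$. Then there is $y_0\in X$ with $g(x,y_0)\leqslant\lambda$ for almost all $x$.*

*If, in addition, no nonempty open set is negligible and each set $\{x:g(x,y)\leqslant\lambda\}$ is closed, then*
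$$\sup_{x\in X}g(x,y_0)\leqslant\sup_{x\in X}f(x,x).$$

*Proof.* The choice of $\lambda$ excludes the second alternative of Theorem 4. Under the additional assumptions, $\{x:g(x,y_0)\nleqslant\lambda\}$ is open and negligible, hence empty. ∎
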